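# THE TRUNCATED NEWTON-CG ALGORITHM IS NOT OF OPTIMAL ORDER FOR A STEADY STATE DIFFUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's truncated Newton-CG algorithm with backtracking is a regularization method under a Taylor remainder condition whose model example is the identification of a diffusion coefficient. This paper asks how fast the algorithm converges for that example, in the steady state with homogeneous Dirichlet conditions and $L^2$ data of noise level $\delta$.

In one dimension, for $H^1$ coefficients and any positive Lipschitz right-hand side, the error is $O(\delta^{1/3})$ if the initial error is small and satisfies the usual source condition. For all small source elements in a certain open cone it is also bounded below by a multiple of $\delta^{1/3}$, although the optimal order is $\delta^{1/2}$. In two and three dimensions, with parameter space $H^2$ and smooth positive coefficient and right-hand side, the order optimal error bound fails as well. The same holds for the regularizing Levenberg-Marquardt scheme and, in one dimension, for the Landweber iteration. The remainder condition is shown to be locally equivalent to a perturbed factorization of the derivative, and by itself to imply no rate for these methods.

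**Key words.** Nonlinear ill-posed problems, inexact Newton method, conjugate gradient method, tangential cone condition, parameter identification, convergence rates.

**AMS subject classifications.** 65J15, 65J20, 35R30

**1. Introduction.** Consider an ill-posed equation between real Hilbert spaces,

$$F(a)=u,\qquad F:\mathcal D(F)\subset\mathcal X\to\mathcal Y, \tag{1.1}$$

with solution $a^\dagger$ and data $u^\delta$ satisfying $\|u^\delta-u\|\le\delta$. Hanke [7] proved that Newton's method, with a truncated conjugate gradient iteration for the linearized equations, regularizes (1.1) if

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|\le C\,\|\tilde a-a\|\,\|F(\tilde a)-F(a)\| \tag{1.2}$$

for all $a,\tilde a$ near $a^\dagger$. This hypothesis was chosen because it covers a basic problem of ground water hydrology. In the steady state, the problem is to recover $a$ from the solution $u$ of

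$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega\subset\mathbb R^N,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.3}$$

No convergence rate is given in [7]. If the initial guess satisfies the source condition

$$a^\dagger-a_0=F'(a^\dagger)^\star w \tag{1.4}$$

with small $w$, then a method of optimal order returns an iterate $a_{n(\delta)}$ with

$$\|a^\dagger-a_{n(\delta)}\|\le K\,\|w\|^{1/2}\delta^{1/2}. \tag{1.5}$$

This order is known for the Landweber iteration [9], for the regularizing Levenberg-Marquardt scheme [8], and for inexact Newton methods with several linear inner schemes [10]. Rieder [15] obtained rates below the optimal order with conjugate gradients as inner iteration; see also [13] for a general convergence theory. The rate results require more than (1.2), essentially a factorization $F'(a)=R_aF'(a^\dagger)$ with $R_a$ close to the identity. In contrast, Tikhonov regularization and the iteratively regularized Gauss-Newton method reach the order $\delta^{1/2}$ with a merely Lipschitz continuous derivative [1, 2, 4].

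It is therefore natural to ask whether the additional hypothesis is only a feature of the proofs. Is the algorithm of [7] of optimal order for the problem it was designed for?

The present paper shows that it is not. For $N=1$ and positive Lipschitz $f$, the error is of exact order $\delta^{1/3}$ for all small $w$ in an open cone. If $f$ has a zero of order $m-1$ at the stagnation point of the flow, the exponent is $3/(2m+7)$ (Theorem 5.3). For $N=2,3$, $\mathcal X=H^2(\Omega)$, and smooth positive $a^\dagger$ and $f$, the bound (1.5) is false (Theorem 6.2). I know of no earlier lower bounds of this kind for (1.3).

The reason is that the stagnation point moves with the coefficient. Each Newton step is compatible with the stagnation point of the current iterate, but not with the true one. The early steps thus leave a rough component of second order in the error, and this component eventually dominates.

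The analysis needs information about $F'$ which (1.2) does not appear to contain. Theorem 3.1 shows that (1.2) is in fact locally equivalent to a condition on the derivative used by Jin and Tautenhahn [11]. Theorem 4.1 shows that, even so, (1.2) alone allows arbitrarily slow convergence.

**2. The algorithm.** The methods to be considered have the form

$$a_{n+1}=a_n+T_n^\star v_n,\qquad v_n=V(T_n,y_n),\qquad T_n=F'(a_n),\quad y_n=u^\delta-F(a_n), \tag{2.1}$$

and stop at the first index $n=n(\delta)$ with $\|y_n\|\le\tau\delta$. Fix $0<\rho<1$.

In the *truncated Newton-CG algorithm*, $V(T,y)$ comes from CGNE. Starting with $x_0=0$, $r_0=w_0=y$ and $\sigma_0=1$, let

$$\alpha_k=\frac{\|T^\star r_k\|^2}{\|TT^\star w_k\|^2},\qquad x_{k+1}=x_k+\alpha_kT^\star w_k,\qquad r_{k+1}=y-Tx_{k+1},$$

$$\beta_k=\frac{\|T^\star r_{k+1}\|^2}{\|T^\star r_k\|^2},\qquad w_{k+1}=r_{k+1}+\beta_kw_k,\qquad \sigma_{k+1}=1+\beta_k\sigma_k .$$

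Let $k_*$ be the first index with $\|r_{k_*}\|<\rho\|y\|$. As in [7, Sect. 5], the last step is shortened so that the residual norm equals $\rho\|y\|$. With the resulting step lengths $\hat\alpha_k$,

$$V(T,y)=\sum_{k<k_*}\hat\alpha_kw_k .$$

Two related methods can be treated at the same time. The *Levenberg-Marquardt scheme* [6] has $V(T,y)=(TT^\star+\alpha)^{-1}y$, where $\alpha>0$ is determined by $\alpha\|V(T,y)\|=\rho\|y\|$. The *Landweber iteration* [9] has $V(T,y)=\omega y$, where $\omega>0$ and $\omega\|F'(a^\dagger)\|^2<1$.

Put $\theta=\rho^2$, $2\rho$, and $1$ for the three methods, respectively. The usual restriction

$$\theta\tau>2 \tag{2.2}$$

is assumed throughout. It implies $\tau>1$.

LEMMA 2.1. *Let $2\|y-Tx\|<\theta\|y\|$, and in the Landweber case let $\omega\|T\|^2\le1$. Then $v=V(T,y)$ is well-defined, $V$ is continuous at $(T,y)$, and $V(T,\varepsilon y)=\varepsilon v$ for $\varepsilon>0$. Moreover,*

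$$\|x\|^2-\|x-T^\star v\|^2\ \ge\ \|v\|\,\big(\theta\|y\|-2\|y-Tx\|\big), \tag{2.3}$$

$$\langle\,2y-TT^\star v,\,(TT^\star+t^2)^{-1}v\,\rangle\ \ge\ 0\qquad\text{for all }t>0. \tag{2.4}$$

*Proof.* Write $A=TT^\star$. Homogeneity is obvious.

For the Levenberg-Marquardt scheme, $\alpha\|(A+\alpha)^{-1}y\|$ increases strictly from $\operatorname{dist}(y,\mathcal R(T))<\rho\|y\|$ to $\|y\|$. This gives existence and continuity. For this scheme and for the Landweber iteration, the left-hand side of (2.3) is

$$\langle2y-Av,v\rangle-2\langle y-Tx,v\rangle ,$$

and the first term is at least $\theta\|y\|\|v\|$. Also, $v=g(A)y$ with $g(\lambda)\ge0$ and $\lambda g(\lambda)\le1$ on the spectrum, which gives (2.4).

The CGNE residual norms decrease to $\operatorname{dist}(y,\mathcal R(T))$, so $k_*$ is finite. The quantities of the first $k_*$ steps depend continuously on $(T,y)$, and the residual norm decreases strictly along each step. Hence $V$ is continuous. By [7, (3.4), (3.5), and the proof of Theorem 3.1],

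$$\langle q(A)y,r_j\rangle=q(0)\|r_j\|^2\qquad\text{for polynomials $q$ of degree at most } j, \tag{2.5}$$

$$\|x-x_k\|^2-\|x-x_{k+1}\|^2=\alpha_k\sigma_k\big(\|r_k\|^2+\|r_{k+1}\|^2\big)-2\alpha_k\langle y-Tx,w_k\rangle .$$

For $k<k_*$ one has $\|r_k\|\ge\rho\|y\|$ and $\|w_k\|\le\sigma_k\|y\|$. The last expression is therefore at least

$$\alpha_k\|w_k\|\,\big(\rho^2\|y\|-2\|y-Tx\|\big)\ge0.$$

By convexity the same bound, with $\hat\alpha_k$ in place of $\alpha_k$, holds for the shortened step. Summation gives (2.3).

Both $v$ and $2y-Av$ are nonnegative combinations of $r_0,\dots,r_{k_*}$. For (2.4) it thus suffices to show that $\langle r_i,(A+t^2)^{-1}r_j\rangle\ge0$ when $i\le j$. Write $r_i=p_i(A)y$, where $p_i$ has degree $i$ and $p_i(0)=1$. The recurrences show that $1\le p_i(-t^2)\le p_j(-t^2)$. Applying (2.5) to $q(\lambda)=(p_i(\lambda)-p_i(-t^2))/(\lambda+t^2)$ gives

$$\langle r_i,(A+t^2)^{-1}r_j\rangle=t^{-2}\|r_j\|^2+c_j\,p_i(-t^2),$$

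with $c_j$ independent of $i$. The affine function $z\mapsto t^{-2}\|r_j\|^2+c_jz$ is nonnegative at $z=0$ and, by the case $i=j$, at $z=p_j(-t^2)$. Hence it is nonnegative in between. □

Inequality (2.3) is essentially contained in [6, 7, 9]. Inequality (2.4) is related to the sign properties behind the monotone convergence of Lanczos approximations, cf. Frommer [5].

**3. Preliminaries about the nonlinearity condition.** From now on $F$ is Fréchet differentiable near $a^\dagger$, and $R(\tilde a;a)$ denotes the Taylor remainder in (1.2).

THEOREM 3.1. *If one of the following conditions holds for all $a,\tilde a$ in a ball around $a^\dagger$, then all three hold in a possibly smaller ball, with suitable constants.*

(i) *The inequality* (1.2).

(ii) *For all $h\in\mathcal X$,*

$$\|(F'(\tilde a)-F'(a))h\|\le L\big(\|\tilde a-a\|\,\|F'(a)h\|+\|F'(a)(\tilde a-a)\|\,\|h\|\big). \tag{3.1}$$

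(iii) *$F'(\tilde a)=RF'(a)+Q$ with linear operators $R$ and $Q$, depending on $a$ and $\tilde a$, such that $\|R-I\|\le L\|\tilde a-a\|$ and $\|Q\|\le L\|F'(a)(\tilde a-a)\|$.*

*Proof.* Let $d=\tilde a-a\ne0$, $S=F'(a)$ and $D=F'(\tilde a)-S$.

Assume (i) in the ball of radius $3r$, where $Cr\le1/8$, and let $a,\tilde a$ lie in the ball of radius $r$. Since (3.1) is homogeneous in $h$, one may take $\|h\|=\|d\|$. Put $P=\|Sd\|+\|Sh\|$. For $g=d$ and for $g=d+h$, (1.2) gives $\|F(a+g)-F(a)\|\le2\|Sg\|\le2P$. Now

$$Dh=R(\tilde a+h;a)-R(\tilde a;a)-R(\tilde a+h;\tilde a).$$

By (1.2) the three terms are bounded by $4$, $2$, and $4$ times $C\|d\|P$. This is (ii) with $L=10C$.

Assume (ii), and define $Jh=(\|d\|Sh,\|Sd\|h)\in\mathcal Y\times\mathcal X$. Then $\|Dh\|\le\sqrt2L\|Jh\|$. As in Douglas [3], the map $Jh\mapsto Dh$ extends to an operator on $\mathcal Y\times\mathcal X$ of norm at most $\sqrt2L$. Its two components yield (iii).

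Finally, (iii) gives $\|(F'(a+sd)-S)d\|\le2Ls\|d\|\|Sd\|$ for $0\le s\le1$, so that $\|R(\tilde a;a)\|\le L\|d\|\|Sd\|$. If $L\|d\|\le1/2$, then $\|Sd\|\le2\|F(\tilde a)-F(a)\|$, and (i) follows. □

Condition (ii) is a hypothesis of [11], and decompositions like (iii) are used in [2]. That they imply (1.2) is well known; I have not found the converse in the literature. A different consequence of tangential cone conditions, a nonlinear factorization of $F$ itself, is given in [12].

Condition (1.2) is assumed from here on. By (3.1), $F'$ is continuous near $a^\dagger$. Write

$$T=F'(a^\dagger),\qquad e_n=a^\dagger-a_n,\qquad Y_n=\max\{\|y_n\|,\tau\delta\}.$$

The symbol $\lesssim$ hides constants that do not depend on $n$, $\delta$, $u^\delta$, $a_0$, or the other variables in the estimate. The next result is the standard monotonicity property from [6, 7, 9].

PROPOSITION 3.2. *If $\|e_0\|$ is sufficiently small and $\delta>0$, then* (2.1) *is well-defined and terminates. For $n<n(\delta)$,*

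$$\|y_n\|\,\|v_n\|\lesssim\|e_n\|^2-\|e_{n+1}\|^2, \tag{3.2}$$

$$\|y_n-T_ne_n\|\le\delta+2C\|e_n\|\,\|y_n\|, \tag{3.3}$$

*and for $n\le n(\delta)$,*

$$\|Te_n\|\le3Y_n,\qquad\|T_ne_n\|\le3Y_n. \tag{3.4}$$

*Proof.* Suppose that $\|e_n\|\le\|e_0\|$. Since $\|u-F(a_n)\|\le2Y_n$, (1.2) gives (3.3) and (3.4). By (2.2) and (3.3), Lemma 2.1 applies with $x=e_n$, and the bracket in (2.3) is at least $\frac12(\theta-2/\tau)\|y_n\|$. This proves (3.2) and continues the induction.

For all three methods $\|y_n\|\lesssim\|v_n\|$; for the Newton methods this follows from $\|T_nT_n^\star v_n\|\ge(1-\rho)\|y_n\|$. Hence $\sum\|y_n\|^2$ is finite, and the iteration terminates. □

For $b\in\mathcal X$ with $Tb\neq0$, define the *linear iteration* by

$$\bar e_0=b,\qquad\bar v_j=V(T,T\bar e_j),\qquad\bar e_{j+1}=\bar e_j-T^\star\bar v_j .$$

Here $T\bar e_j$ never vanishes. Indeed, $\|T\bar e_j\|=\rho^j\|Tb\|$ for the Newton methods, and $I-\omega TT^\star$ is invertible in the Landweber case.

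LEMMA 3.3. *Let $\varepsilon\downarrow0$, $e_0/\varepsilon\to b$ and $\delta/\varepsilon\to0$. Then for each fixed $j$, eventually $j<n(\delta)$, and*

$$e_j/\varepsilon\to\bar e_j,\qquad y_j/\varepsilon\to T\bar e_j,\qquad v_j/\varepsilon\to\bar v_j .$$

*Proof.* If $e_j/\varepsilon\to\bar e_j$, then $T_j\to T$ and $y_j/\varepsilon\to T\bar e_j\ne0$. So eventually the iteration does not stop at $j$. Lemma 2.1 gives $v_j/\varepsilon\to\bar v_j$, and hence $e_{j+1}/\varepsilon\to\bar e_{j+1}$. □

The rough component mentioned in the introduction is a sum of bilinear terms along the iteration. The following lemma prevents these terms from cancelling.

LEMMA 3.4. *Let $T$ be compact, and let $B$ be a bilinear form on $\mathcal R(T)$ such that $B(T\cdot,T\cdot)$ is bounded on $\mathcal X\times\mathcal X$. Suppose that $B(y,y)\ne0$ for some $y\in\mathcal R(T)$. Then there is a linear combination $b$ of at most two eigenvectors of $T^\star T$, with positive eigenvalues, for which $\bar e_j\to0$ and*

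$$\Gamma:=\sum_{j=0}^\infty B(T\bar e_j,\bar v_j)\ne0 . \tag{3.5}$$

*Proof.* One has $\bar v_j=g_j(TT^\star)T\bar e_j$ with scalar functions $g_j$. For $b$ of the stated form, the linear iteration therefore stays in the span of the eigenvectors and converges geometrically.

If $B(Tb,Tb)\ne0$ for some eigenvector $b$, then $\bar e_j=q^jb$ with $0<q<1$. All terms of (3.5) are then nonzero and have the same sign.

Otherwise, by density, there are eigenvectors $b_1,b_2$ with eigenvalues $\lambda_1>\lambda_2>0$ such that the numbers $B_{ik}=B(Tb_i,Tb_k)$ satisfy $B_{11}=B_{22}=0$ and $B_{12}+B_{21}\ne0$. For $\bar e_j=\xi_jb_1+\zeta_jb_2$, the $j$th term of (3.5) is

$$\xi_j\zeta_j\,\Theta(g_j),\qquad\Theta(g)=B_{12}\,g(\lambda_2)+B_{21}\,g(\lambda_1).$$

As $\zeta_j/\xi_j\to0$, the function $g_j$ tends to a limit $g$ with $0<\lambda_ig(\lambda_i)<1$ for $i=1,2$.

- For CGNE, which then stops within its first step, $g\equiv(1-\rho)/\lambda_1$.
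- For the Landweber iteration, $g\equiv\omega$.
- For the Levenberg-Marquardt scheme, $g(\lambda)=1/(\lambda+\alpha)$ with $\alpha=\rho\lambda_1/(1-\rho)$.

In the first two cases $\Theta(g)\ne0$. In the third, $\Theta(g)$ vanishes for at most one value of $\alpha$, and the order of the eigenvalues plays no role. So $\Theta(g)\ne0$ after interchanging $b_1$ and $b_2$ if necessary.

Hence there is $s_0>0$ such that $0<\zeta_j\le s_0\xi_j$ implies

$$\Theta(g_j)/\Theta(g)\ge\tfrac12,\qquad0<\xi_{j+1}<\xi_j,\qquad0<\zeta_{j+1}<\zeta_j.$$

Take $b=b_1+sb_2$ with $0<s<s_0$. As long as $\zeta_j\le s_0\xi_j$, the terms of (3.5) have one sign, and the first has modulus at least $s|\Theta(g)|/2$. At the first index with $\zeta_j>s_0\xi_j$, if there is one, $\|\bar e_j\|=O(s)$. The remaining terms therefore sum to $O(s^2)$, and $\Gamma\ne0$ for small $s$. □

**4. Convergence rates for general operators.** Under (1.2) alone, not even a singular vector as initial error guarantees a rate.

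THEOREM 4.1. *Let $T$ be compact and injective with $\dim\mathcal X=\infty$, let $b$ be a unit eigenvector of $T^\star T$, and let $\varphi(\delta)\to0$ as $\delta\to0$. There is an injective analytic $F$ on $\{\|a\|<1/2\}$, satisfying* (1.2) *with $F(0)=0$ and $F'(0)=T$, which has the following property for $a^\dagger=0$. If $e_0=\varepsilon b$ with $\varepsilon>0$ sufficiently small, then for each of the three methods*

$$\|e_{n(\delta)}\|\ge\varphi(\delta)$$

*for all sufficiently small $\delta$ and all data with $\|u^\delta\|\le\delta$.*

*Proof.* Choose $\delta_k\downarrow0$ with $\varphi\le4^{-k}$ on $(0,\delta_k]$. Choose orthonormal vectors $z_k\perp b$ with $\|Tz_k\|\le4^{-k}\delta_{k+1}$, and put $z=\sum_{k\ge1}2^{-k}z_k$. With $\alpha(a)=\langle a,b\rangle$ and $\beta(a)=\langle a,z\rangle$, define

$$F(a)=T(a-\alpha b)+\frac{\alpha}{1+\beta}\,Tb .$$

The two terms are orthogonal. The first determines $\beta$, and the second then determines $\alpha$, so $F$ is injective. A direct computation gives

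$$R(\tilde a;a)=-\frac{\tilde\beta-\beta}{1+\beta}\Big(\frac{\tilde\alpha}{1+\tilde\beta}-\frac\alpha{1+\beta}\Big)Tb ,$$

so (1.2) holds with $C=2$. Furthermore,

$$F'(a)^\star v=T^\star v-\langle v,Tb\rangle\Big(\frac\beta{1+\beta}\,b+\frac\alpha{(1+\beta)^2}\,z\Big).$$

Since $b\in\mathcal R(T^\star)$, it follows that

$$a_n=T^\star p_n+\zeta_nz,\qquad\zeta_n=-\sum_{j<n}\frac{\alpha(a_j)\langle v_j,Tb\rangle}{(1+\beta(a_j))^2}.$$

By (3.2), $\|p_n\|\lesssim1+\sum_{j<n}\|v_j\|\lesssim1/\delta$ for $n\le n(\delta)$ and $\delta\le1$. Since $|\alpha(a_j)|\lesssim\|y_j\|$, (3.2) also gives $|\zeta_{n(\delta)}-\zeta_J|\lesssim\|e_J\|^2$ for $J\le n(\delta)$.

The linear iteration is $\bar e_j=q^jb$ with $0<q<1$. Apply Lemma 3.3 for fixed $J$, and then let $J\to\infty$. This shows that

$$\frac{\zeta_{n(\delta)}}{\varepsilon^2}\to\sum_{j\ge0}(1-q)q^{2j}=\frac1{1+q}>\frac12\qquad\text{as }\varepsilon\to0,\ \delta/\varepsilon\to0 .$$

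Fix a small $\varepsilon$. For $\delta_{k+1}<\delta\le\delta_k$ and large $k$,

$$\|a_{n(\delta)}\|\ge\langle a_{n(\delta)},z_k\rangle\ge\varepsilon^22^{-k-1}-O(4^{-k})\ge\varphi(\delta).\qquad\square$$

A rate can be proved when the operator $Q$ of Theorem 3.1 has some smoothing property. For $t>0$ and $0<\mu<1$, let

$$\|h\|_t^2=\|Th\|^2+t^2\|h\|^2,\qquad K(t,e)=t\,\sup_{h\ne0}\frac{\langle e,h\rangle}{\|h\|_t},\qquad|e|_\mu=\sup_{t>0}t^{-\mu}K(t,e).$$

Then $K(t,e)^2=\langle Ge,e\rangle\le\|e\|^2$ with $G=t^2(T^\star T+t^2)^{-1}$. The norm $|e|_\mu$ measures the spectral decay familiar from converse results for linear problems [14]. It is finite on $\mathcal R((T^\star T)^{\mu/2})$, and $|T^\star w|_\mu\lesssim\|w\|$.

THEOREM 4.2. *In addition to* (1.2)*, suppose that for some $0<\mu<1$ and all $a$ near $a^\dagger$,*

$$\|F'(a)h\|\lesssim\|Th\|+t^{\mu-1}s^{-\mu}\,\|a^\dagger-a\|_s\,\|h\|_t,\qquad h\in\mathcal X,\quad0<t\le s. \tag{4.1}$$

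*Then for each of the three methods there are $r,\Lambda>0$ such that $\|e_0\|\le r$ and $|e_0|_\mu<\infty$ imply*

$$\|e_n\|^{1+\mu}\le\Lambda\,|e_0|_\mu\,Y_n^\mu,\qquad0\le n\le n(\delta). \tag{4.2}$$

*Proof.* Only indices with $e_n\ne0$ need to be considered; these include all $n<n(\delta)$. Put $M_n=|e_n|_\mu$ and $t_n=Y_n/\|e_n\|$. By (3.4), $\|e_n\|_{t_n}\le4Y_n$. Taking $h=e_n$ in the definition of $K$ gives

$$\|e_n\|\le4M_nt_n^\mu,\qquad\text{that is,}\qquad\|e_n\|^{1+\mu}\le4M_nY_n^\mu . \tag{4.3}$$

For $n<n(\delta)$ let

$$d_n=1-\frac{\|e_{n+1}\|^2}{\|e_n\|^2},\qquad\eta_n=\max\Big\{\|e_n\|,\frac\delta{\|y_n\|}\Big\}\le1,\qquad\beta=\frac{1-\mu}2 .$$

It will be shown first that, for some constant $c_1$,

$$M_{n+1}\le(1+c_1d_n\eta_n^\beta)\,M_n. \tag{4.4}$$

Three ranges of $t$ have to be distinguished.

If $t\ge4^{1/\mu}t_n$, then $K(t,e_{n+1})\le\|e_n\|\le M_nt^\mu$ by (4.3).

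Let $t\le\eta_n^{1/2}t_n$. By (3.2) and (4.3), $\|v_n\|\lesssim d_nM_nt_n^{\mu-1}$. Hence (4.1) with $s=t_n$ gives

$$t^{-\mu}K(t,T_n^\star v_n)\lesssim\|v_n\|\big(t^{1-\mu}+t_n^{-\mu}\|y_n\|\big)\lesssim d_nM_n\big((t/t_n)^{1-\mu}+\|e_n\|\big)\lesssim d_n\eta_n^\beta M_n .$$

The triangle inequality for $K(t,\cdot)$ settles this range.

In the remaining range, start from

$$K(t,e_{n+1})^2-K(t,e_n)^2=-\langle G(e_n+e_{n+1}),T_n^\star v_n\rangle .$$

Put $H=(T^\star T+t^2)^{-1/2}$, $H_n=(T_n^\star T_n+t^2)^{-1/2}$ and $G_n=t^2H_n^2$. By (2.4) and (3.3),

$$\begin{aligned}-\langle G_n(e_n+e_{n+1}),T_n^\star v_n\rangle&=-t^2\langle2T_ne_n-T_nT_n^\star v_n,(T_nT_n^\star+t^2)^{-1}v_n\rangle\\&\le2\|y_n-T_ne_n\|\,\|v_n\|\ \lesssim\ \eta_n\|y_n\|\,\|v_n\|.\end{aligned}$$

To pass from $G_n$ to $G$, let $D=T_n-T$. Using (3.1) at both base points, together with (3.4), one finds $\|DH\|+\|DH_n\|\lesssim\|e_n\|+\|y_n\|/t$. The resolvent identity reads

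$$T_n(G-G_n)=t^2\,T_nH_n\big[(T_nH_n)^\star DH+(DH_n)^\star TH\big]H .$$

Therefore $\|T_n(G-G_n)\|\lesssim t\|e_n\|+\|y_n\|\lesssim\|y_n\|$. Combining these bounds with (3.2), (4.3) and $t_n\le\eta_n^{-1/2}t$ yields

$$K(t,e_{n+1})^2-K(t,e_n)^2\lesssim\eta_n\|y_n\|\,\|v_n\|\lesssim\eta_nd_nM_n^2t_n^{2\mu}\le d_n\eta_n^{1-\mu}M_n^2\,t^{2\mu}.$$

This completes the proof of (4.4).

Now let $\Lambda\ge8$, $E_j=\|e_j\|^2$ and $E_*=(\Lambda M_0\delta^\mu)^{2/(1+\mu)}$. Suppose that $n\le n(\delta)$, that $E_n\ge E_*$, and that $M_j\le2M_0$ for $j<n$. With $p=\beta(1+\mu)/(2\mu)$, (4.3) gives

$$\eta_j^\beta\le E_j^{\beta/2}+(8/\Lambda)^{\beta/\mu}(E_*/E_j)^p,\qquad j<n .$$

Since $d_j=(E_j-E_{j+1})/E_j$, comparison with integrals shows that

$$\sum_{j<n}d_j\eta_j^\beta\le\frac2\beta\,r^\beta+\frac1p\,(8/\Lambda)^{\beta/\mu}.$$

Choose $r$ small and $\Lambda$ large, so that the right-hand side is at most $(\log2)/c_1$. Then $M_n\le2M_0$ by (4.4). By induction this bound holds whenever $E_n\ge E_*$, and (4.2) follows from (4.3). If $E_n<E_*$, then (4.2) holds because $\delta\le Y_n$. □

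**5. The exact rate in one dimension.** Let $\Omega$ be a bounded open interval, $\mathcal X=H^1(\Omega)$ and $\mathcal Y=L^2(\Omega)$. For $\min a>0$ let $F(a)=u_a$ be the solution of (1.3). Fix any such $a^\dagger$. By Rolle's theorem $u=F(a^\dagger)$ has a critical point in $\Omega$, which will be taken as the origin. It is assumed that

$$u'(0)=0,\qquad f(x)=|x|^{m-1}f_0(x),\qquad m\ge1,\quad f_0\text{ Lipschitz and positive on }\bar\Omega . \tag{5.1}$$

The case $m=1$ covers every positive Lipschitz $f$ and every $a^\dagger$. Examples with $m>1$ are given by $f=|x|^{m-1}$ and even $a^\dagger$ on $(-1,1)$. Throughout this section

$$\mu=\frac3{2m+4}\le\frac12 .$$

The flux $\Phi=a^\dagger u'=-\int_0^xf$ changes sign at the origin, and $|\Phi(x)|$ is comparable to $|x|^m$. For another coefficient $a=a^\dagger-e$, the flux differs from $\Phi$ by a constant:

$$au_a'=\Phi+\gamma(a),\qquad a(u_a-u)'=\gamma(a)+eu',\qquad\gamma(a)=-\frac{\int eu'/a}{\int1/a}. \tag{5.2}$$

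If $u_a=u$, evaluation at the origin gives $\gamma(a)=0$, and hence $e=0$. So $a^\dagger$ is the only solution of (1.1).

Let $\|g\|_*=\sup\{\int gh:\|h\|_{H^1}\le1\}$. Since $H^1$ is an algebra, $\|hg\|_*\lesssim\|h\|_{H^1}\|g\|_*$. Integration by parts gives $\|y'\|_*\le\|y\|_{L^2}$ for $y\in H_0^1$.

Define $S_ag$ as the function $y\in H_0^1$ for which $ay'+g$ is constant. Then $S_a1=0$ and $F'(a)h=S_a(hu_a')$. For $v\in L^2$ let $\phi\in H^1_0$ solve $-(a\phi')'=v$, and put $\psi(a,v)=-\phi'/a$. This element of $H^1$ depends continuously on $(a,v)$. For $a$ near $a^\dagger$ one has $\|\psi(a,v)\|_{H^1}\lesssim\|v\|$ and $\langle S_ag,v\rangle=\int ga\,\psi(a,v)$. Consequently,

$$\|S_ag\|\lesssim\|g\|_*,\qquad\langle F'(a)h,v\rangle=\int h\,(\Phi+\gamma(a))\,\psi(a,v). \tag{5.3}$$

The identity $R(\tilde a;a)=S_a((\tilde a-a)(u_{\tilde a}-u_a)')$ now gives the known inequality (1.2), cf. [4, Ex. 11.1]. Finally,

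$$a^\dagger(Th)'=\kappa(h)-hu',\qquad\kappa(h)=\frac{\int hu'/a^\dagger}{\int1/a^\dagger},$$

so that

$$\|hu'-\kappa(h)\|_*\lesssim\|Th\|. \tag{5.4}$$

For small $\ell>0$, take two scaled nonnegative bumps of integral one, supported in $(-\ell,0)$ and $(0,\ell)$. Because $\Phi$ changes sign, some convex combination $k_\ell$ of them satisfies $\int k_\ell\Phi=0$. Since $|h(x)-h(0)|\le|x|^{1/2}\|h\|_{H^1}$, it follows with $t=\ell^{m+2}$ that

$$\int k_\ell=1,\qquad\|k_\ell\|_{H^1}\lesssim\ell^{-3/2}=t^{-\mu},\qquad\|k_\ell\Phi\|_*\lesssim\ell^{m+1/2}=t^{1-\mu}. \tag{5.5}$$

LEMMA 5.1. *For all $t>0$, $h\in\mathcal X$, and $a$ near $a^\dagger$,*

$$|\kappa(h)|\lesssim t^{-\mu}\|h\|_t,\qquad\|h\|_*\lesssim t^{\mu-1}\|h\|_t,\qquad|\gamma(a)|\lesssim t^{-\mu}\|a^\dagger-a\|_t .$$

*Proof.* The bounds are trivial for $t$ bounded away from zero, so let $t=\ell^{m+2}$ with $\ell$ small. Testing (5.4) with $k_\ell$ gives the first one. By (5.2), (5.4) and (1.2),

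$$|\gamma(a)+\kappa(e)|\lesssim\|u_a-u\|+\|Te\|\lesssim\|Te\|,$$

so the third bound follows from the first.

For the second, choose an even $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$ and $\int\chi=0$. Put $\chi_\ell=\chi(\cdot/\ell)$ and $\zeta=(1-\chi_\ell)/\Phi$. Then $\zeta$ vanishes for $|x|\le\ell/2$, while $|\zeta|\lesssim|x|^{-m}$ and $|\zeta'|\lesssim|x|^{-m-1}$ elsewhere. Hence

$$\|\zeta\|_{H^1}\lesssim\ell^{-m-1/2},\qquad\|\zeta\|_*\lesssim\ell^{1-m}.$$

For $m>1$ the last estimate comes from the $L^1$ norm. For $m=1$ one has $1/\Phi=-1/(f(0)x)+O(1)$, and for $g\in H^1$

$$\int(1-\chi_\ell)\frac{g}{x}=\int(1-\chi_\ell)\frac{g-g(0)}x+g(0)\ \mathrm{p.v.}\!\!\int_\Omega\frac{dx}x=O(\|g\|_{H^1}).$$

Now let $\|g\|_{H^1}\le1$, and split

$$\int hg=\int\chi_\ell\,hg+\int(hu'-\kappa(h))\,a^\dagger g\zeta+\kappa(h)\int a^\dagger g\zeta .$$

Because $\int\chi_\ell=0$, the first term is $O(\ell^{3/2}\|h\|)$. The second is $O(\ell^{-m-1/2}\|Th\|)$ by (5.4), and the third is $O(\ell^{-3/2}\ell^{1-m}\|h\|_t)$. Each is $O(t^{\mu-1}\|h\|_t)$. □

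LEMMA 5.2. *Condition* (4.1) *holds with $\mu=3/(2m+4)$.*

*Proof.* By (5.2),

$$hu_a'=\frac{a^\dagger}a\big(hu'-\kappa(h)\big)+\kappa(h)+\kappa(h)\frac ea+\gamma(a)\frac ha .$$

Since $S_a$ annihilates constants, (5.3) and (5.4) give

$$\|F'(a)h\|\lesssim\|Th\|+|\kappa(h)|\,\|e\|_*+|\gamma(a)|\,\|h\|_* .$$

Apply Lemma 5.1 with parameter $t$ for $h$, and with parameter $s$ for $e$ and $\gamma(a)$. The assertion follows because $t^{-\mu}s^{\mu-1}\le t^{\mu-1}s^{-\mu}$ when $t\le s$ and $\mu\le1/2$. □

THEOREM 5.3. *Assume* (5.1)*, and consider any of the three methods of Sect.* 2*, subject to* (2.2).

(a) *If $\|a^\dagger-a_0\|$ is sufficiently small and $a^\dagger-a_0\in\mathcal R((T^\star T)^{\mu/2})$, as is the case under* (1.4)*, then*

$$\|a^\dagger-a_{n(\delta)}\|=O(\delta^{3/(2m+7)}).$$

(b) *There are $\varepsilon_0>0$ and a nonzero linear combination $w_0$ of at most two eigenfunctions of $TT^\star$ with the following property. Whenever*

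$$a^\dagger-a_0=\varepsilon T^\star w,\qquad0<\varepsilon\le\varepsilon_0,\quad\|w-w_0\|\le\varepsilon_0,$$

*there are $c,\delta_0>0$ such that*

$$\|a^\dagger-a_{n(\delta)}\|\ge c\,\delta^{3/(2m+7)}$$

*for all $0<\delta\le\delta_0$ and all data with $\|u^\delta-u\|\le\delta$.*

*Proof.* Since $\mu/(1+\mu)=3/(2m+7)$, part (a) follows from Theorem 4.2 and Lemma 5.2.

For (b), consider the bilinear form on $\mathcal R(T)$ given by

$$B(Th,v)=\kappa(h)\,\psi(a^\dagger,v)(0),\qquad\text{where }\kappa(h)=a^\dagger(0)(Th)'(0).$$

The first factor is a nonzero functional, because $\kappa(u')>0$. The second is a nonzero bounded functional on $L^2$. By (5.3) $T^\star$ is injective, so $\mathcal R(T)$ is dense, and the second factor does not vanish identically on $\mathcal R(T)$. Thus $B(y,y)\ne0$ for some $y\in\mathcal R(T)$. As $T$ is compact, Lemma 3.4 provides $b=T^\star w_0$ with $\Gamma\ne0$.

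Let $e_0=\varepsilon T^\star w$ with $w$ near $w_0$, so that $M_0=|e_0|_\mu\lesssim\varepsilon$. Put $\psi_j=\psi(a_j,v_j)$. By (5.3), for all $h\in\mathcal X$,

$$\langle e_n,h\rangle=\int h\,(\Phi P_n-Z_n), \tag{5.6}$$

where

$$P_n=\varepsilon\psi(a^\dagger,w)-\sum_{j<n}\psi_j,\qquad Z_n=\sum_{j<n}\gamma(a_j)\psi_j.$$

The function $\Phi P_n$ vanishes at the origin. It will be shown next that $Z_{n(\delta)}$ does not.

Lemma 5.1 with $t=t_j=\|y_j\|/\|e_j\|$, together with (4.2), gives

$$|\gamma(a_j)|\lesssim t_j^{-\mu}\|y_j\|\lesssim M_0\|y_j\|/\|e_j\|,\qquad j<n(\delta).$$

By (3.2), $|\gamma(a_j)|\,\|v_j\|\lesssim M_0(\|e_j\|-\|e_{j+1}\|)$, and hence

$$\|Z_{n(\delta)}-Z_J\|_{H^1}\lesssim\varepsilon\|e_J\|,\qquad0\le J\le n(\delta). \tag{5.7}$$

Let $\varepsilon\to0$, $w\to w_0$ and $\delta/\varepsilon\to0$. By Lemma 3.3 and (5.2), $\gamma(a_j)/\varepsilon\to-\kappa(\bar e_j)$ and $\psi_j/\varepsilon\to\psi(a^\dagger,\bar v_j)$ for each $j$. Since $\bar e_J\to0$ as $J\to\infty$, (5.7) shows that $Z_{n(\delta)}(0)/\varepsilon^2\to-\Gamma$. So there is $\varepsilon_0>0$ such that, for all data,

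$$|Z_{n(\delta)}(0)|\ge\tfrac12|\Gamma|\varepsilon^2\qquad\text{if }\varepsilon\le\varepsilon_0,\ \|w-w_0\|\le\varepsilon_0,\ \delta\le\varepsilon_0\varepsilon. \tag{5.8}$$

Now fix $\varepsilon$ and $w$, and let $n=n(\delta)$. The constants below may depend on $\varepsilon$ and $w$. By (3.2) and (4.2),

$$\sum_{j<n}\|v_j\|\lesssim\int_0^\infty\frac{dE}{\max\{\delta,\ (E^{(1+\mu)/2}/(\Lambda M_0))^{1/\mu}\}}=O\big(\delta^{-(1-\mu)/(1+\mu)}\big).$$

The same bound holds for $\|P_n\|_{H^1}$, while $\|Z_n\|_{H^1}$ is bounded by (5.7) with $J=0$. Insert $h=k_\ell$ into (5.6). With $t=\ell^{m+2}$, (5.5) and (5.8) give

$$|\langle e_n,k_\ell\rangle|\ge\tfrac12|\Gamma|\varepsilon^2-O(\ell^{1/2})-O\big((t\,\delta^{-1/(1+\mu)})^{1-\mu}\big).$$

Choose $t=c_2\delta^{1/(1+\mu)}$ with a small constant $c_2$. Then the right-hand side is at least $\frac14|\Gamma|\varepsilon^2$ for all small $\delta$. Since $\|k_\ell\|_{H^1}\lesssim t^{-\mu}$, it follows that $\|e_n\|\ge c\,\delta^{\mu/(1+\mu)}$. □

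For $w=w_0$ the initial error lies in $\mathcal R((T^\star T)^\nu)$ for every $\nu>0$. No stronger source condition can therefore guarantee a better exponent than $1/3$ for positive $f$. The examples $f=x^2,x^4,\dots$ have the exponents $3/13,\,3/17,\dots$, which tend to zero.

**6. Two and three dimensions.** Let $N\in\{2,3\}$, let $\Omega$ be a smooth bounded domain, and let $a^\dagger,f\in C^\infty(\bar\Omega)$ be positive on $\bar\Omega$. Take $\mathcal X=H^2(\Omega)\subset W^{1,6}(\Omega)$ and $\mathcal Y=L^2(\Omega)$. The function $u=F(a^\dagger)$ has an interior maximum, which will again be the origin.

Write $L_h=-\operatorname{div}(h\nabla\,\cdot\,)$ and $W_p=W^{2,p}\cap W_0^{1,p}$. For $p=2$ and $p=6$, Sobolev's inequality gives $\|L_h\phi\|_{L^p}\lesssim\|h\|\,\|\phi\|_{W_p}$. By elliptic regularity for $L=L_{a^\dagger}$ and perturbation, $L_a:W_p\to L^p$ is an isomorphism, uniformly for $a$ near $a^\dagger$. Hence $F$ is smooth near $a^\dagger$ with values in $W_6$, which is compactly embedded in $C^1(\bar\Omega)$. With $\phi=L_a^{-1}v$,

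$$\langle F'(a)h,v\rangle=-\int h\,\nabla u_a\cdot\nabla\phi,\qquad\langle R(\tilde a;a),v\rangle=-\langle u_{\tilde a}-u_a,L_{\tilde a-a}\phi\rangle. \tag{6.1}$$

The second identity gives (1.2), cf. [6].

LEMMA 6.1. *The form $B(y,v)=\nabla y(0)\cdot\nabla(L^{-1}v)(0)$ satisfies the hypotheses of Lemma* 3.4.

*Proof.* The operator $T:\mathcal X\to W_6$ is bounded, and $B$ is continuous on $W_6\times W_6$. Take $\phi\in C_c^\infty(\Omega)$ equal to $x_1+\sum c_ix_i^3$ near the origin, with the $c_i$ chosen so that $\nabla(L\phi)(0)=\nabla\phi(0)$. Then $B(L\phi,L\phi)=1$. It therefore suffices to show that $\mathcal R(T)$ is dense in $W_6$. Equivalently, the functions $LTh=\operatorname{div}(h\nabla u)$ must be dense in $L^6$.

Let $g\in L^{6/5}$ annihilate them. Extend $g$ by zero, and extend $X=a^\dagger\nabla u$ to a smooth vector field with compact support. Then $X\cdot\nabla g=0$ on $\mathbb R^N$ in the sense of distributions. So $E=\{g\ne0\}\subset\Omega$ is invariant under the flow of $X$, up to null sets. Differentiating its volume along the flow gives

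$$0=\int_E\operatorname{div}X=-\int_Ef.$$

Hence $g=0$. □

THEOREM 6.2. *In the setting of this section, consider the truncated Newton-CG algorithm or the Levenberg-Marquardt scheme, subject to* (2.2)*. There are no constants $K,\varepsilon_0>0$ such that* (1.5) *holds for all initial guesses* (1.4) *with $\|w\|\le\varepsilon_0$ and all $0<\delta\le\varepsilon_0$. This remains true if only $u^\delta=u$ is admitted.*

*Proof.* Suppose that such constants exist. By Lemmas 3.4 and 6.1 there is $b=T^\star w_0$ with $\Gamma\ne0$. Take $e_0=\varepsilon b$ and $u^\delta=u$, so that the iterates do not depend on $\delta$. By (1.2),

$$\big|\,\|y_{j+1}\|-\rho\|y_j\|\,\big|\le2C\|e_0\|\,(\|y_j\|+\|y_{j+1}\|).$$

For small $\varepsilon$ this gives $0<\|y_{j+1}\|\le q\|y_j\|$ with $q=(1+\rho)/2$. Thus each $j$ is the stopping index for $\delta=\|y_j\|/\tau$. From (1.5) and (3.2) one obtains, uniformly in $j$ and $\varepsilon$,

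$$\|e_j\|^2\lesssim\varepsilon\|y_j\|\lesssim\varepsilon^2q^j,\qquad\|v_j\|\lesssim\varepsilon. \tag{6.2}$$

Next, $v_j$ is a nonnegative combination of residuals $y_j-T_jx$ with $\|x\|\le2\|e_j\|$, and the coefficients sum to at most $\rho^{-2}\|v_j\|/\|y_j\|$. For the Levenberg-Marquardt scheme this follows from $v_j=(y_j-T_jT_j^\star v_j)/\alpha$. For CGNE it follows from the monotonicity of the inner errors and from $\langle r_k,y_j\rangle=\|r_k\|^2\ge\rho^2\|y_j\|^2$ for $k<k_*$. Each such residual has $W_6$ norm $O(\|e_j\|)$. So $\phi_j=L_{a_j}^{-1}v_j$ satisfies

$$\|\phi_j\|_{W_6}\lesssim\|v_j\|_{L^6}\lesssim\varepsilon\|e_j\|/\|y_j\| .$$

Since $\|y_j\|_{W_6}\lesssim\|e_j\|$, the Gagliardo-Nirenberg inequality gives $\|\nabla y_j\|_\infty\lesssim\|y_j\|^\vartheta\|e_j\|^{1-\vartheta}$ for some $0<\vartheta<1$. By (6.2),

$$\|\nabla y_j\cdot\nabla\phi_j\|_\infty\lesssim\varepsilon^2q^{j\vartheta/2}. \tag{6.3}$$

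Let $k_\ell\ge0$ be a scaled smooth bump of integral one, supported in $\{|x|\le\ell\}$. Then $\|k_\ell\|_{H^2}\lesssim\ell^{-7/2}$. As $\nabla u(0)=0$,

$$\Big|\int k_\ell\,\nabla u\cdot\nabla\phi\Big|\lesssim\ell\,\|k_\ell\|_{L^{6/5}}\|\nabla\phi\|_{L^6}\lesssim\ell^{1/2}\|\phi\|_{W_2}.$$

With $u_{a_j}=u-y_j$, (6.1) and (6.2) yield

$$\langle e_n,k_\ell\rangle=-\sum_{j<n}\int k_\ell\,\nabla y_j\cdot\nabla\phi_j+O\big((n+1)\,\varepsilon\,\ell^{1/2}\big).$$

Take $\ell=n^{-3}$ and let $n\to\infty$. The left-hand side tends to zero by (6.2). The series of continuous functions $\nabla y_j\cdot\nabla\phi_j$ converges uniformly by (6.3). Therefore

$$\sum_{j\ge0}\nabla y_j(0)\cdot\nabla\phi_j(0)=0 .$$

Divide by $\varepsilon^2$ and let $\varepsilon\to0$. For fixed $j$, Lemma 3.3 gives $y_j/\varepsilon\to T\bar e_j$ and $\phi_j/\varepsilon\to L^{-1}\bar v_j$ in $L^2$. Both families are bounded in $W_6$, so they converge in $C^1$. By (6.3) the limit may be taken term by term. This gives $\Gamma=0$, a contradiction. □

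**7. Concluding remarks.** The loss of order is caused by the nonlinearity. For the linearized equation (4.1) holds with every $\mu<1$, so under (1.4) Theorem 4.2 gives every exponent below $1/2$. The obstruction (5.8) is quadratic in the initial error. For a good initial guess it may therefore become visible only at small noise levels.

Tikhonov regularization and the iteratively regularized Gauss-Newton method attain $O(\delta^{1/2})$ for the initial guesses of Theorem 5.3(b), provided that $\varepsilon$ is small [2, 4, 11]. These methods keep $a_0$ as their point of reference, whereas (2.1) refers only to the current iterate and so retains what earlier steps have added. For (1.3) this difference changes the order of convergence.

It is left open in [7] which solution is approached when there are several. The construction of Theorem 4.1 also applies when $T$ has a null space, $Tb\ne0$, and $z$ is a unit null vector. The solution nearest to $a_0$ is then $0$, but $\langle a_{n(\delta)},z\rangle\ge\varepsilon^2/2$ for small $\varepsilon$ and $\delta/\varepsilon$. So (1.2) does not guarantee convergence to the nearest solution.

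Theorem 6.2 is weaker than Theorem 5.3: it refutes the uniform bound (1.5), but does not determine the rate for a fixed initial guess. The exact exponent for $N=2,3$ remains open. The transient problem is not treated here, and the lower bounds for the Newton-CG algorithm have been proved only for the version with backtracking.
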